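\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{STEP.#1}\ }

\title{Approximate controllability of linear degenerate parabolic problems by one static bilinear control:\\ the closure of the reachable set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Cauchy--Neumann problem
$$
\left\{\begin{array}{ll}
v_t-(a(x)v_x)_x=\alpha(x)v &\mbox{in }(0,T)\times(-1,1)\\[1ex]
a(x)v_x(t,x)|_{x=\pm1}=0 & t\in(0,T)\\[1ex]
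v(0,x)=v_0(x) & x\in(-1,1),
\end{array}\right.
$$
where $a\in C^1([-1,1])$ is positive in $(-1,1)$ and vanishes at $\pm1$, and the control $\alpha\in L^\infty(-1,1)$ does not depend on time. Cannarsa and Floridia proved, under an integrability condition on $a$, that every nonnegative target $v_d$ with $\int v_0v_d>0$ can be approached in large time. For every nonzero $v_0\in L^2(-1,1)$ we determine all the targets that can be approached in $L^2(-1,1)$, the final time being free. No sign condition on the states and no integrability condition on $a$ is needed. The answer is expressed through the function $x\mapsto\int_{-1}^xv_0v_d$. It reduces to a finite test when both states are nonzero almost everywhere and change sign finitely many times. We also show that the final time cannot be arbitrarily small if $v_0$ changes sign finitely many times and $v_0v_d<0$ on a set of positive measure.
\end{abstract}

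\section{Introduction}

\subsection*{Motivation}
In the energy balance models of Budyko \cite{B} and Sellers \cite{S}, the transport of heat between latitudes is described by the operator $((1-x^2)v_x)_x$, where $x$ is the sine of the latitude. This operator degenerates at the poles. With these models in mind, Cannarsa and Floridia \cite{CF} asked which profiles can be produced by acting on the reaction coefficient of a degenerate equation. Their controls are \emph{static}: the coefficient is chosen once and never modified. Their targets are nonnegative.

A temperature measured from a reference value usually changes sign. It is therefore natural to ask what a single static control can do when the sign restriction is dropped, and in particular how far it can move the points of sign change.

\subsection*{Problem formulation}
We study the problem
\begin{equation}\label{P}
\left\{\begin{array}{ll}
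v_t-(a(x)v_x)_x=\alpha(x)v &\mbox{in }(0,T)\times(-1,1)\\[1ex]
a(x)v_x(t,x)|_{x=\pm1}=0 & t\in(0,T)\\[1ex]
v(0,x)=v_0(x) & x\in(-1,1)
\end{array}\right.
\end{equation}
under the following standing assumptions:
\begin{enumerate}
\item $v_0\in L^2(-1,1)$ and $v_0\not\equiv0$;
\item $\alpha\in L^\infty(-1,1)$;
\item $a\in C^1([-1,1])$, $a>0$ in $(-1,1)$ and $a(\pm1)=0$.
\end{enumerate}
All functions are real. The norm and scalar product of $L^2(-1,1)$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and closures are taken in this space.

\begin{remark}
In \cite{CF} it is also assumed that $x\mapsto\int_0^x ds/a(s)$ belongs to $L^1(-1,1)$. We do not need this, so $a$ may vanish to any order at $\pm1$.
\end{remark}

The reachable sets are
$$
\RR_T(v_0)=\{v(T,\cdot):\ \alpha\in L^\infty(-1,1)\},\qquad
\RR(v_0)=\bigcup_{T>0}\RR_T(v_0).
$$
Our aim is to describe $\overline{\RR(v_0)}$. To a target $w\in L^2(-1,1)$ we attach the continuous function
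$$
\Phi_w(x)=\int_{-1}^xv_0(s)w(s)\,ds,\qquad x\in[-1,1].
$$
A finite, possibly empty, subset of $(-1,1)$ is a \emph{nodal set} of $w$ if $w$ is alternately $\geq0$ and $\leq0$ a.e., starting with either sign, on the consecutive intervals into which this set divides $(-1,1)$.

\begin{definition}\label{adm}
A function $w\in L^2(-1,1)$ is \emph{admissible} for $v_0$ if $\Phi_w(1)>0$ and there are a nodal set $\{q_1,\dots,q_k\}$ of $w$, not necessarily numbered from left to right, and points $l_j,h_j\in[-1,1]$ such that
\begin{itemize}
\item[(A1)] $\Phi_w(l_j)<\Phi_w(q_j)<\Phi_w(h_j)$ for $j=1,\dots,k$;
\item[(A2)] if $i<j$, none of $l_j,q_j,h_j$ belongs to the smallest closed interval $K_i$ containing $l_i,q_i,h_i$.
\end{itemize}
\end{definition}

Thus each point of sign change needs one point where $\Phi_w$ is lower and one where it is higher, and the interval spanned by the three points cannot be used again.

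\subsection*{Main results}

\begin{theorem}\label{T1}
The set $\overline{\RR(v_0)}$ is the closure of the set of functions admissible for $v_0$. Moreover, if $v_d\in\overline{\RR(v_0)}$ and $\varepsilon>0$, there is $T_\varepsilon$ such that, for every $T\geq T_\varepsilon$, some static control $\alpha\in L^\infty(-1,1)$ gives
$$\|v(T,\cdot)-v_d\|\leq\varepsilon .$$
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The two controllability results of \cite{CF} correspond to $k=0$. A target $v_d\geq0$ with $\langle v_0,v_d\rangle>0$ is admissible. If $v_0,v_d\geq0$, then $v_d+\delta$ is admissible for every $\delta>0$.
\item More generally, $v_d$ is admissible if it has a nodal set such that $v_0v_d$ has positive integral on each of the complementary intervals. Indeed, each of these intervals contains two points at which $\Phi_{v_d}$ is strictly between its values at the ends, so the $K_j$ can be taken disjoint. Example \ref{ex}(2) shows that this condition is not necessary.
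\item The set $\overline{\RR(v_0)}$ does not depend on $a$.
\end{enumerate}
\end{remark}

For a.e.\ nonzero states with finitely many changes of sign, the closure can be computed by hand.

\begin{definition}\label{word}
A \emph{word} is a sequence $(y_0,\dots,y_n)$ of real numbers, $n\geq1$, in which some of the interior entries $y_1,\dots,y_{n-1}$ are \emph{marked}. An interior entry is \emph{monotone} if it lies in the closed interval bounded by its two neighbours, and \emph{extremal} otherwise. It is \emph{removable} if it is unmarked or monotone. A word is \emph{reducible} if all its interior entries can be deleted one after another, each being removable when it is deleted.
\end{definition}

\begin{theorem}\label{T2}
Assume that $v_0$ and $v_d\in L^2(-1,1)$ are nonzero a.e.\ and that each has a nodal set. Let $-1=x_0<\dots<x_n=1$ consist of $\pm1$ and the points of the two nodal sets. Then $v_d\in\overline{\RR(v_0)}$ if and only if $\langle v_0,v_d\rangle\geq0$ and the word
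$$\big(\Phi_{v_d}(x_0),\dots,\Phi_{v_d}(x_n)\big),$$
marked at the nodal points of $v_d$, is reducible.
\end{theorem}

\begin{example}\label{ex}
Let $v_0,v_d$ be as in Theorem \ref{T2}, with the same sign near $-1$.
\begin{enumerate}
\item[(1)] Let the nodal sets of $v_0$ and $v_d$ be $\{p\}$ and $\{q\}$, with $p<q$. The entry at $q$ can be deleted only after the one at $p$, and the test reads
$$\int_{-1}^qv_0v_d\,dx\geq0 .$$
For $v_0=x+c$ and $v_d=x-c$, $0<c<1$, this integral is $(1+c)^2(1-2c)/3$. So $v_d\in\overline{\RR(v_0)}$ exactly when $c\leq1/2$, although $\langle v_0,v_d\rangle>0$ for all $c<1/\sqrt3$.
\item[(2)] Let the nodal sets be $\{p_1,p_2\}$ and $\{q_1,q_2\}$, with $p_1<p_2<q_1<q_2$. The test reads
$$\int_{p_1}^{q_1}v_0v_d\,dx\ \leq\ 0\ \leq\ \int_{-1}^{q_2}v_0v_d\,dx ,$$
and the entries can then be deleted in the order $p_2,q_1,p_1,q_2$. Here $v_0v_d<0$ a.e.\ on the whole interval $(q_1,q_2)$.
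\end{enumerate}
\end{example}

By self-adjointness, $\langle v_0,v(T)\rangle=\|v(T/2)\|^2$, so $\RR(v_0)$ lies in a half-space. We can say exactly when there is no further obstruction.

\begin{corollary}\label{C1}
We have $\overline{\RR(v_0)}=\{w:\langle v_0,w\rangle\geq0\}$ if and only if $v_0$ takes both signs, on sets of positive measure, in every interval where it is not a.e.\ zero.
\end{corollary}

Our last result shows that large time cannot be replaced by arbitrary time in Theorem \ref{T1}, however large the control.

\begin{theorem}\label{T3}
Assume that $v_0$ has a nodal set with $N$ points, and let $v_d\in\overline{\RR_T(v_0)}$. Then
\begin{equation}\label{speed}
\inf_{\Psi\ \mathrm{nondecreasing}}\|\Phi_{v_d}-\Psi\|_{L^1(-1,1)}
\leq13\sqrt{(N+1)\|a\|_\infty T}\;\|v_0\|\,\|v_d\| .
\end{equation}
In particular, a target such that $v_0v_d<0$ on a set of positive measure does not belong to $\overline{\RR_T(v_0)}$ for small $T$.
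\end{theorem}

\subsection*{Mathematical motivation}
Nonnegative multiplicative controllability was studied by Khapalov \cite{K1} for uniformly parabolic equations, and then in \cite{CF} for problem \eqref{P}. Floridia treated semilinear degenerate equations in \cite{F1}, and in \cite{F2} reached nonnegative targets from nonnegative data in any time by two successive static controls. Ouzahra \cite{O} used a static control on a short time interval to multiply the state approximately by a nonnegative function, which does not reverse its sign anywhere. For time-dependent controls with finitely many spatial profiles, see Duca, Pozzoli and Urbani \cite{DPU}.

The closest results for sign-changing states are those of Cannarsa and Khapalov \cite{CK}, of Cannarsa, Floridia and Khapalov \cite{CFK} and, for degenerate equations, of Floridia, Nitsch and Trombetti \cite{FNT}. In \cite{CFK,FNT} a state with finitely many changes of sign is steered close to any state with as many changes of sign in the same order. The controls there are \emph{piecewise} static, and the zeros are moved in a number of successive steps. Those papers allow nonlinear terms, which we do not consider. Example \ref{ex} shows that their conclusion fails for a single static control. To our knowledge, the set $\overline{\RR(v_0)}$ for \eqref{P} had not been determined for sign-changing $v_0$.

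We use several known ideas. The control $-(a\psi_x)_x/\psi$, which makes a positive function $\psi$ the ground state, comes from \cite{K1,CF}. Making the target a higher eigenfunction, with the lower modes absent from the solution, is the strategy of \cite{CK,K2}. In our case the same control that creates the eigenfunction must also make $v_0$ orthogonal to the lower modes. The approximation of operators on graphs by differential operators with weakly coupled wells is in the spirit of Colin de Verdi\`ere \cite{CdV}, and we carry it out by Mosco's convergence of forms \cite{M}. The use of bidiagonal factors is classical in total positivity \cite{Sch,P2}. The related question of mapping given vectors to given vectors by a positive definite matrix, or by a strictly totally positive one, was studied by Pinkus \cite{P1}.

The proof first replaces \eqref{P} by exponentials of Jacobi matrices (Lemmas \ref{real} and \ref{disc}). The controls are then built by absorbing the changes of sign of the target one at a time, each on its own time scale (Lemmas \ref{one} and \ref{glue}). Necessity rests on a stability property of reducible words (Lemmas \ref{stab}--\ref{toadm}).

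\section{Preliminaries}

\subsection*{Well-posedness in weighted Sobolev spaces}
Let $H^1_a$ be the space of $u\in L^2(-1,1)$ that are locally absolutely continuous in $(-1,1)$ with $\sqrt a\,u_x\in L^2(-1,1)$, and let $H^2_a=\{u\in H^1_a:au_x\in H^1(-1,1)\}$. By truncation, bounded functions are dense in $H^1_a$. We recall (see \cite{CMP}) that
\begin{equation}\label{bt}
au_xw\to0\quad\mbox{as }x\to\pm1,\qquad u\in H^2_a,\ w\in H^1_a .
\end{equation}
Indeed, $a\leq C(1-|x|)$ and $(au_x)^2/a$ is integrable. Hence $au_x$ vanishes at $\pm1$, and $|au_x|\leq C\sqrt{1-|x|}$. The product $au_xw$ has an integrable derivative, and a nonzero limit would contradict $w\in L^2(-1,1)$.

Consequently $A_0u=(au_x)_x$, with domain $H^2_a$, is self-adjoint, and $-A_0$ is associated with the closed form $\int au_x^2\,dx$ on $H^1_a$. The solution of \eqref{P} is $v(t)=e^{t(A_0+\alpha)}v_0$.

If $\psi\in C^\infty([-1,1])$ is positive, then
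\begin{equation}\label{gs}
\int_{-1}^1\Big(au_x^2+\frac{(a\psi_x)_x}{\psi}u^2\Big)dx=\int_{-1}^1a\psi^2\,\big|(u/\psi)_x\big|^2dx,\qquad u\in H^1_a .
\end{equation}
In fact, the integrands differ by the derivative of $a\psi_xu^2/\psi$. The limits of this function at $\pm1$ exist, and they vanish because $a\leq C(1-|x|)$ and $u\in L^2(-1,1)$.

\subsection*{Convergence of quadratic forms}
We need the following result of Mosco \cite{M}, for forms that need not be densely defined.

\begin{lemma}\label{mosco}
Let $L_k,L$ be nonnegative self-adjoint operators in closed subspaces of $L^2(-1,1)$, and let $\Pi_k,\Pi$ be the orthogonal projections onto these subspaces. Let $\E_k,\E$ be their quadratic forms, equal to $+\infty$ outside the form domains. Assume that
\begin{itemize}
\item[(m1)] if $u_k\rightharpoonup u$ along a subsequence, then $\E(u)\leq\liminf\E_k(u_k)$ along it;
\item[(m2)] for every $u$ in a core of $\E$ there are $u_k\to u$ with $\limsup\E_k(u_k)\leq\E(u)$.
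\end{itemize}
Then $e^{-L_k}\Pi_k\to e^{-L}\Pi$ strongly.
\end{lemma}

\begin{proof}
Let $R_k=(I+L_k)^{-1}\Pi_k$ and $R=(I+L)^{-1}\Pi$. The function $u_k=R_kw$ minimizes $\E_k(u)+\|u-w\|^2$. By (m2), the upper limit of these minima is at most the minimum of $\E(u)+\|u-w\|^2$. By (m1), it follows that $u_k\rightharpoonup Rw$ and $\|u_k-w\|\to\|Rw-w\|$. Thus $R_k\to R$ strongly. Hence $\chi(R_k)\to\chi(R)$ strongly for every continuous $\chi$ on $[0,1]$. Take $\chi(s)=e^{1-1/s}$, $\chi(0)=0$.
\end{proof}

\subsection*{Jacobi matrices}
A \emph{Jacobi matrix} is a real symmetric tridiagonal matrix $J$ with $b_j=J_{j,j+1}>0$ for all $j$. Every $1\times1$ matrix is included. Its eigenvalues are simple, and the largest one has an eigenvector with positive components. For a symmetric matrix $M$, we write $P_+(M)$ for the orthogonal projection onto the span of the eigenvectors with positive eigenvalue.

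An \emph{elementary factor} is either a positive diagonal matrix or a matrix $I+te_je_i^{\top}$ with $t>0$ and $|i-j|=1$. By the Lie product formula, $e^J$ is a limit of products of elementary factors. These factors do not increase the number of sign changes of a vector, zeros being ignored, so neither does $e^J$.

Let $\eta\in\R^n$ have no zero components. For any $b_1,\dots,b_{n-1}>0$ there is exactly one Jacobi matrix with these off-diagonal entries such that $J\eta=0$. It is given by
\begin{equation}\label{Jform}
\zeta\cdot J\zeta=-\sum_{j=1}^{n-1}b_j\eta_j\eta_{j+1}\Big(\frac{\zeta_{j+1}}{\eta_{j+1}}-\frac{\zeta_j}{\eta_j}\Big)^2 .
\end{equation}
By the law of inertia, the rank of $P_+(J)$ is the number of sign changes of $\eta$.

A pair $(\xi,\eta)\in\R^n\times\R^n$ is called \emph{generic} if $\eta$ has no zero components and a sum $\xi_i\eta_i+\dots+\xi_j\eta_j$ over consecutive indices vanishes only when $\xi_i=\dots=\xi_j=0$.

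\section{Auxiliary lemmas and proofs of the main results}

\subsection*{Reduction to Jacobi matrices}
Let $\RR_\infty$ be the set of all $w$ whose distance from $\RR_T(v_0)$ tends to $0$ as $T\to\infty$. It is a closed subset of $\overline{\RR(v_0)}$. The \emph{cells} of a partition $-1=x_0<\dots<x_n=1$ are the intervals $I_j=(x_{j-1},x_j)$.

\begin{lemma}\label{real}
Let $\varphi_j\geq0$ vanish outside $I_j$, with $\|\varphi_j\|=1$, and set $\xi_j=\langle v_0,\varphi_j\rangle$. Then $\sum_j(e^J\xi)_j\varphi_j\in\RR_\infty$ for every Jacobi matrix $J$.
\end{lemma}

\begin{proof}
Since $\RR_\infty$ is closed, we may assume that $\varphi_j$ is smooth and positive on $\overline{I_j}$. Let $J\omega=\lambda\omega$ with all $\omega_j>0$, and set
$$\psi=\sum_j\omega_j\varphi_j,\qquad c_j=b_j\omega_j\omega_{j+1}.$$
In the orthonormal basis $(\varphi_j)$, the matrix $\lambda I-J$ has the quadratic form
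$$\E(u)=\sum_{j=1}^{n-1}c_j(\gamma_{j+1}-\gamma_j)^2,\qquad u=\sum_j\gamma_j\omega_j\varphi_j .$$

Let $U_j=(x_j-\frac1T,x_j+\frac1T)$ for $0<j<n$, and let $U$ be their union. For large $T$ choose $\psi_T\in C^\infty([-1,1])$ with $0<\psi_T\leq\sup\psi$, equal to $\psi$ outside $U$, and such that
\begin{equation}\label{neck}
\int_{U_j}\frac{dx}{a\psi_T^2}=\frac T{c_j}.
\end{equation}
To do so, first smooth the jump of $\psi$ inside $U_j$, keeping the values between $\inf\psi$ and $\sup\psi$. The integral is then $O(1/T)$. Next multiply by $1-\tau\chi$, where $\chi$ is a cut-off function supported in $U_j$ and equal to $1$ near $x_j$. The integral tends to $\infty$ as $\tau\uparrow1$, so \eqref{neck} holds for some $\tau$.

Take the static control
$$\alpha_T=-\frac{(a\psi_T')'}{\psi_T}+\frac\lambda T .$$
By \eqref{gs}, the operator $L_T=\lambda-T(A_0+\alpha_T)$ has the form
$$\E_T(u)=T\int_{-1}^1a\psi_T^2\,|(u/\psi_T)_x|^2dx .$$
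Since $v(T)=e^\lambda e^{-L_T}v_0$, it suffices to check (m1) and (m2) along any sequence $T\to\infty$.

For (m2), let $g_T$ be continuous, equal to $\gamma_j$ on $I_j\setminus U$, and such that $a\psi_T^2g_T'$ is constant on each $U_j$. Then $\psi_Tg_T\to u$, and $\E_T(\psi_Tg_T)=\E(u)$ by \eqref{neck}.

For (m1), let $u_T=\psi_Tg_T\rightharpoonup u$ with $\E_T(u_T)$ bounded. Then $\int_{I_j\setminus U}a|g_T'|^2dx=O(1/T)$. So, for each $\delta>0$, the oscillation of $g_T$ on $(I_j\setminus U)\cap[-1+\delta,1-\delta]$ tends to $0$. By weak convergence, $g_T$ tends uniformly on these sets to a constant $\gamma_j$, and $u=\sum\gamma_j\omega_j\varphi_j$. The Cauchy--Schwarz inequality and \eqref{neck} give
$$\E_T(u_T)\geq\sum_jc_j\big|g_T(x_j+\tfrac1T)-g_T(x_j-\tfrac1T)\big|^2\longrightarrow\E(u).\qedhere$$
\end{proof}

\begin{lemma}\label{disc}
Fix $\alpha$, $T$ and a sequence of partitions with mesh tending to $0$. For each partition let $\varphi_j=|I_j|^{-1/2}\mathbf 1_{I_j}$ and $\xi_j=\langle v_0,\varphi_j\rangle$. There are Jacobi matrices $J$, one for each partition, such that $\sum_j(e^J\xi)_j\varphi_j\to v(T)$ in $L^2(-1,1)$.
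\end{lemma}

\begin{proof}
Adding a constant $c$ to $\alpha$ corresponds to adding $cTI$ to $J$, so we may assume $\alpha\leq0$. Let $u$ be a step function on the $k$-th partition, and let $m_j$ be the midpoint of $I_j$. Let $\tilde u$ be the continuous function that agrees with $u$ at the $m_j$, is constant on $[-1,m_1]$ and on $[m_n,1]$, and has $a\tilde u_x$ constant on each $(m_j,m_{j+1})$. Then
$$\int_{-1}^1a\tilde u_x^2\,dx=\sum_j\frac{(u(m_{j+1})-u(m_j))^2}{\rho_j},\qquad\rho_j=\int_{m_j}^{m_{j+1}}\frac{dx}a .$$
Hence $\E_k(u)=T\int(a\tilde u_x^2-\alpha u^2)\,dx$ is, in the basis $(\varphi_j)$, the form of $-J$ for a Jacobi matrix $J$. We apply Lemma \ref{mosco} with $\E(u)=T\int(au_x^2-\alpha u^2)\,dx$ on $H^1_a$.

If $u_k\rightharpoonup u$ with $\E_k(u_k)$ bounded, the jumps of $u_k$ are $O(\sqrt{\rho_j})$. So $u_k-\tilde u_k\to0$ locally uniformly in $(-1,1)$, and (m1) follows from weak lower semicontinuity.

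If $u\in H^1_a$ is bounded, let $u_k=u(m_j)$ on $I_j$. Then $u_k\to u$ by dominated convergence, and $\int a(\tilde u_k)_x^2\leq\int au_x^2$ by the Cauchy--Schwarz inequality. This gives (m2).
\end{proof}

\subsection*{Construction of the matrices}
For $\xi\in\R^n$, let $X_\xi$ be the space of vectors whose $j$-th component vanishes whenever $\xi_j=0$. Let $\eta$ have no zero components. We call $(\xi,\eta)$ \emph{good} if there are vectors $\xi'\in X_\xi$ arbitrarily close to $\xi$, each with a Jacobi matrix $J$, such that
\begin{equation}\label{good}
J\eta=0,\qquad P_+(J)\xi'=0,\qquad \operatorname{Ran}P_+(J)\cap X_\xi^\perp=\{0\}.
\end{equation}
The first two conditions imply
\begin{equation}\label{lim}
e^{tJ}\xi'\longrightarrow\frac{\xi'\cdot\eta}{|\eta|^2}\,\eta\qquad\mbox{as }t\to\infty .
\end{equation}
The third will allow us to restore the second after a perturbation of $J$. We also introduce the points
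$$z_j=\Big(\sum_{i\leq j}\eta_i^2,\ \sum_{i\leq j}\xi_i\eta_i\Big)\in\R^2,\qquad j=0,\dots,n .$$

\begin{lemma}\label{one}
The pair $(\xi,\eta)$ is good if $\eta$ has no sign change. It is also good if $\eta$ has exactly one sign change, between $m$ and $m+1$, and $z_m$ is interior to the convex hull of $z_0,\dots,z_n$.
\end{lemma}

\begin{proof}
In the first case every matrix \eqref{Jform} has $P_+(J)=0$.

In the second case there are $c_j>0$, $j\neq m$, with $\sum_{j\neq m}c_j(z_m-z_j)=0$. Set
$$p_i=\sum_{j<i}c_j\quad(1\leq i\leq m),\qquad p_i=-\sum_{j\geq i}c_j\quad(m<i\leq n).$$
Then $\sum_ip_i(z_i-z_{i-1})=0$. This means that $\omega=(p_i\eta_i)_i$ is orthogonal to $\eta$ and to $\xi$.

The sums $F_j=\sum_{i\leq j}p_i\eta_i^2$ increase up to $j=m$ and then decrease, and $F_0=F_n=0$. So $F_j>0$ for $0<j<n$. Moreover, $p_{j+1}-p_j$ is positive for $j\neq m$ and negative for $j=m$. Hence
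$$b_j=\frac{F_j}{\eta_j\eta_{j+1}(p_{j+1}-p_j)}>0 .$$
The corresponding matrix \eqref{Jform} satisfies $\eta_j(J\omega)_j=F_j-F_{j-1}=p_j\eta_j^2$, that is, $J\omega=\omega$. Since $P_+(J)$ has rank one, its range is $\R\omega$. Finally, $\omega$ has no zero components, and $\xi\neq0$ because the convex hull has interior points. Thus \eqref{good} holds with $\xi'=\xi$.
\end{proof}

Now split $\{1,\dots,n\}$ into $r$ consecutive blocks. Let $\xi^i,\eta^i$ be the restrictions of $\xi,\eta$ to the $i$-th block, extended by zero when convenient, and let $j_i$ be the last index of that block. Choose signs $\sigma_i$ such that $\sigma_i\sigma_{i+1}$ is the sign of $\eta_{j_i}\eta_{j_i+1}$. The \emph{contracted pair} in $\R^r\times\R^r$ is
$$\hat\xi_i=\sigma_i\frac{\xi^i\cdot\eta^i}{|\eta^i|},\qquad\hat\eta_i=\sigma_i|\eta^i| .$$
Its points in the plane are $z_0,z_{j_1},\dots,z_{j_r}$. The sign changes of $\hat\eta$ are those of $\eta$ that occur between two blocks.

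\begin{lemma}\label{glue}
Let $(\xi,\eta)$ be generic. If all the pairs $(\xi^i,\eta^i)$ and the contracted pair are good, then $(\xi,\eta)$ is good.
\end{lemma}

\begin{proof}
Let $V:\R^r\to\R^n$ be the isometry $Ve_i=\sigma_i\eta^i/|\eta^i|$, so that $V\hat\eta=\eta$ and $V^\top\xi=\hat\xi$. Take $(\zeta^i,J_i)$ and $(\hat\zeta,\hat J)$ satisfying \eqref{good} for the blocks and for the contracted pair, with $\zeta^i$ close to $\xi^i$ and $\hat\zeta$ close to $\hat\xi$.

By genericity, $\hat\xi_i=0$ only if $\xi^i=0$, and in that case $\zeta^i=0$ and $\hat\zeta_i=0$. For the other indices, $\hat\zeta_i\neq0$. After multiplying each $\zeta^i$ by a factor close to $1$, we may thus assume that $\xi'=\sum_i\zeta^i$ satisfies $V^\top\xi'=\hat\zeta$. The vector $\xi'$ lies in $X_\xi$ and is as close to $\xi$ as we wish.

Let $J_0=J_1\oplus\dots\oplus J_r$, whose kernel is the range of $V$. Let $\hat b_i$ be the off-diagonal entries of $\hat J$, and define the symmetric matrix $C$ by
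$$\zeta\cdot C\zeta=-\sum_{i=1}^{r-1}\hat b_i\hat\eta_i\hat\eta_{i+1}\Big(\frac{\zeta_{j_i+1}}{\eta_{j_i+1}}-\frac{\zeta_{j_i}}{\eta_{j_i}}\Big)^2 .$$
By \eqref{Jform}, $V^\top CV=\hat J$. By the choice of the $\sigma_i$, $J(\delta)=J_0+\delta C$ is a Jacobi matrix for $\delta>0$, and $J(\delta)\eta=0$.

We apply first order perturbation theory for symmetric matrices \cite[Chapter II]{Ka}. The $r$ eigenvalues of $J(\delta)$ that tend to $0$ are $\delta\hat\lambda+o(\delta)$, where $\hat\lambda$ runs through the eigenvalues of $\hat J$. Since these are simple, the corresponding eigenlines converge to the images under $V$ of the eigenlines of $\hat J$. The eigenvalue corresponding to $\hat\lambda=0$ is exactly $0$, because $J(\delta)\eta=0$. Therefore, as $\delta\downarrow0$,
$$P_+(J(\delta))\longrightarrow P:=P_+(J_0)+VP_+(\hat J)V^\top,\qquad\mbox{and}\qquad P\xi'=0 .$$

Suppose that $u+V\hat u$ is orthogonal to $X_\xi$, where $u\in\operatorname{Ran}P_+(J_0)$ and $\hat u\in\operatorname{Ran}P_+(\hat J)$. Taking the scalar product with $\zeta^i$ gives $\hat u_i\hat\zeta_i=0$. So $\hat u\perp X_{\hat\xi}$, whence $\hat u=0$. The third condition in \eqref{good}, applied to each block, then gives $u=0$.

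Thus $P$ maps $X_\xi$ onto $\operatorname{Ran}P$. For small $\delta$, both $P_+(J(\delta))$ and its restriction to $X_\xi$ have the same rank as $P$. This is the third condition in \eqref{good} for $J(\delta)$. Since the rank is constant, the kernels of these restrictions converge to the kernel of $P|_{X_\xi}$. So they contain vectors tending to $\xi'$.
\end{proof}

\subsection*{Reducible words}
A word is \emph{simple} if its entries are pairwise distinct. We use the same letter for an entry and its value, and display only the relevant part of a word. Reducibility is preserved if we erase a mark, reverse the word, or change the sign of all entries. It also passes to limits of words with fixed length and marks, since there are finitely many orders of deletion.

\begin{lemma}\label{stab}
Let $W$ be a simple reducible word and $q$ an interior entry. Let $W'$ be a simple word obtained from $W$ in one of the following ways:
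\begin{itemize}
\item[(a)] $q$ is monotone or marked, and is deleted;
\item[(b)] $q$ is an unmarked local maximum (minimum), and is increased (decreased);
\item[(c)] $q$ is a marked local maximum (minimum), and is decreased (increased) while remaining a local maximum (minimum).
\end{itemize}
Then $W'$ is reducible.
\end{lemma}

\begin{proof}
We prove the three statements together by induction on the length. There is nothing to prove for words without interior entries. Let $r$ be the first entry deleted in a reduction of $W$, and let $W_1$ be the reducible word that results.

Suppose $r=q$. In case (a) we have $W'=W_1$. In case (b) we can delete the modified entry from $W'$ and obtain $W_1$. Case (c) cannot occur.

If $r$ is neither $q$ nor a neighbour of $q$, it is removable in $W'$. Deleting it gives a word obtained from $W_1$ by the same operation, and induction applies.

By symmetry it remains to treat $W=(l,q,r,s)$ and $W_1=(l,q,s)$. By induction,
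\begin{equation}\label{ls}
(l,s)\mbox{ is reducible if $q$ is marked, or monotone in }W_1 .
\end{equation}

\emph{Cases (b) and (c).} Assume that $q$ is a local maximum, with new value $q'$. Both $q$ and $q'$ exceed $r$, so $r$ is removable in $W'$, and it suffices to reduce $(l,q',s)$. If $s<\min(q,q')$, this word arises from $W_1$ by the same operation. Otherwise $l<q<s$ in case (b), and $l<q'<s$ in case (c). In both cases $q'$ is removable in $(l,q',s)$ and \eqref{ls} applies.

\emph{Case (a) with $q$ monotone.} Here $W'=(l,r,s)$, and we may assume $l<q<r$. Then $r$ is removable in $W'$. If $s>q$, we conclude by \eqref{ls}. If $s<q$, then $r$ is a local maximum of $W$, hence unmarked. So $W'$ arises from $W_1$ by erasing the mark of $q$, if there is one, and applying (b).

\emph{Case (a) with $q$ marked and extremal.} Assume $q>l$ and $q>r$. If $r$ is removable in $W'=(l,r,s)$, we conclude by \eqref{ls}. Otherwise $r$ is marked, so $q>r>s$. It is also extremal in $W'$, so $l<r$. Then $W'$ arises from $W_1$ by (c).
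\end{proof}

If $\xi,\eta\in\R^n$ and $\eta$ has no zero components, let $W(\xi,\eta)$ be the word with entries $y_j=\sum_{i\leq j}\xi_i\eta_i$, in which $y_j$ is marked when $\eta_j\eta_{j+1}<0$.

\begin{lemma}\label{merge}
Let $W(\xi,\eta)$ be simple and reducible, and let $\xi_j\xi_{j+1}>0$. Replace the two couples $(\xi_j,\eta_j)$, $(\xi_{j+1},\eta_{j+1})$ by a single couple $(\xi_*,\eta_*)$ with
$$\xi_*\xi_j>0,\qquad\xi_*\eta_*=\xi_j\eta_j+\xi_{j+1}\eta_{j+1}.$$
Then the word of the new pair is simple and reducible.
\end{lemma}

\begin{proof}
Write $(l,q,r)=(y_{j-1},y_j,y_{j+1})$. The new word has the old entries except $q$, so it is simple. If $q$ is unmarked, it is monotone and no mark changes, so Lemma \ref{stab}(a) applies.

If $q$ is marked, it is extremal. Then $\eta_*$ has the sign of $\eta_j$ if $|q-l|>|q-r|$, and the sign of $\eta_{j+1}$ otherwise. By symmetry assume $l<r<q$. The new word is obtained by deleting $q$ and, if $r$ is interior, switching the mark of $r$.

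If $r$ is the last entry or was marked, use (a). Otherwise let $s$ be the entry after $r$. If $s>r$, two applications of (a) show that $(l,s)$ is reducible, and $r$ is removable in $(l,r,s)$. If $s<r$, delete the monotone entry $r$ from $(l,q,r,s)$ by (a), and then lower $q$ to the value $r$ by (c).
\end{proof}

\begin{lemma}\label{red}
Let $J$ be a Jacobi matrix and $\xi\neq0$. Arbitrarily close to $e^J\xi$ there is a vector $\eta$ such that $(\xi,\eta)$ is generic and $W(\xi',\eta)$ is reducible for all $\xi'$ in a neighbourhood of $\xi$.
\end{lemma}

\begin{proof}
\step1 Let $F$ be an elementary factor. We claim that, for $(\zeta,\theta)$ in a dense open subset of $\R^n\times\R^n$,
\begin{equation}\label{impl}
W(F\zeta,\theta)\mbox{ reducible}\quad\Longrightarrow\quad W(\zeta,F^\top\theta)\mbox{ reducible}.
\end{equation}
If $F$ is diagonal, the two words coincide. By symmetry, let $F=I+te_je_{j+1}^\top$. In $(\zeta,\theta)$ replace the couples of index $j$ and $j+1$ by the three couples
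$$(\zeta_j,\theta_j),\qquad(\zeta_{j+1},t\theta_j),\qquad(\zeta_{j+1},\theta_{j+1}).$$
Outside the zero set of a nonzero polynomial, all the words involved are defined and the word of this longer pair is simple. Its entry between the first two couples is unmarked, and deleting it gives $W(F\zeta,\theta)$. So the longer word is reducible if $W(F\zeta,\theta)$ is. Merging the last two couples by Lemma \ref{merge} gives $W(\zeta,F^\top\theta)$.

\step2 Let $B$ be a product of elementary factors close to $e^{J/2}$. Since $B\xi\neq0$, we can multiply $B$ on the left by further elementary factors close to $I$ so that $B\xi$ has no zero components. The open set
$$\mathcal O=\{(\xi',\eta'):\ (B\xi')_j\,((B^\top)^{-1}\eta')_j>0\mbox{ for all }j\}$$
contains $(\xi,B^\top B\xi)$. On $\mathcal O$ the word $W(B\xi',(B^\top)^{-1}\eta')$ is increasing, hence reducible.

Apply \eqref{impl} to each factor of $B$ in turn. The intermediate pairs are invertible linear functions of $(\xi',\eta')$, so $W(\xi',\eta')$ is reducible on a dense subset of $\mathcal O$. Passing to the limit, it is reducible at every point of $\mathcal O$ where it is defined. It remains to choose $\eta$ close to $B^\top B\xi$ such that $(\xi,\eta)$ is generic and lies in $\mathcal O$.
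\end{proof}

Condition (A1) requires strict inequalities, while $W(\xi,\eta)$ has equal entries if $\xi$ has zero components. This happens, for instance, when $v_0$ vanishes on an interval. We therefore call a word \emph{strictly reducible} if all its interior entries can be deleted by the following moves:
\begin{itemize}
\item[(R1)] delete an unmarked interior entry;
\item[(R2)] delete a marked entry whose value is strictly between those of its neighbours;
\item[(R3)] delete $p$ and $q$, where $o,p,q$ are consecutive in either direction, $p$ is unmarked, $q$ is marked, and the value of $q$ is strictly between those of $o$ and $p$.
\end{itemize}

\begin{lemma}\label{strict}
For $\xi,\eta$ as in Lemma \ref{red}, the word $W=W(\xi,\eta)$ is strictly reducible.
\end{lemma}

\begin{proof}
\step1 A \emph{plateau} is a maximal string of equal consecutive entries of $W$. By genericity, different plateaus have different values. The entries $y_0$ and $y_n$ lie in two different plateaus, which we call \emph{outer}.

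Replace the zero components of $\xi$ by small nonzero numbers. We can do this so that the resulting word $W'=W(\xi',\eta)$ is simple and reducible, and entries of different plateaus compare in $W'$ as they do in $W$. The signs of the new components are at our disposal. We choose them so that $\xi'_j\xi'_{j+1}<0$ holds for no entry $y_j$ of an outer plateau, and for at most one entry $y_j$ of any other plateau. If that plateau contains a marked entry, we require this $y_j$ to be marked.

The $j$-th entry of $W'$ is extremal if and only if exactly one of $\xi'_j\xi'_{j+1}$ and $\eta_j\eta_{j+1}$ is negative. Let $Z$ be obtained by deleting all monotone entries of $W'$. Deleting one such entry does not affect which of the others are monotone, so $Z$ is reducible by Lemma \ref{stab}(a).

Delete the same unmarked entries from $W$ by (R1). Then delete by (R2) those marked entries that are monotone in $W'$ and are now alone in their plateau. We keep the name $W$ for the result. By the choice of signs, the following properties hold.
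\begin{itemize}
\item[(i)] $Z$ is simple and reducible, and all its interior entries are extremal.
\item[(ii)] The same plateaus are represented in $W$ and in $Z$.
\item[(iii)] An unmarked interior entry is the only representative of its plateau in both words.
\item[(iv)] Each remaining plateau has equally many marked entries in the two words, except that a plateau which is not outer may have one more in $W$.
\end{itemize}

\step2 We show that, as long as $Z$ has interior entries, both words can be shortened while keeping (i)--(iv). The first entry $p$ deleted in a reduction of $Z$ is unmarked by (i). By (iii), $p$ and its neighbours lie in three different plateaus. By symmetry assume that $Z=(o,p,q)$ with $o<q<p$.

If $q$ is the last entry, delete $p$ from both words.

Otherwise the next entry $s$ of $Z$ satisfies $s>q$. After $p$ is deleted, $q$ is monotone, and we delete it by Lemma \ref{stab}(a). The new $Z$ satisfies (i). In $W$, the neighbours of $p$ belong to the plateaus of $o$ and $q$. So we can delete $p$ and its right neighbour, by (R3) if $q$ is marked and by (R1) twice if it is not. It may happen that the plateau of $q$ has now disappeared from $Z$ while one marked entry of it remains in $W$. The neighbours of that entry then belong to the plateaus of $o$ and $s$, and we delete it by (R2). Now (ii)--(iv) hold again.

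When $Z$ has no interior entries left, neither has $W$, by (ii)--(iv).
\end{proof}

\begin{lemma}\label{toadm}
Let $w$ have a nodal set contained in a partition $x_0<\dots<x_n$, and let $\Phi_w(1)>0$. If the word $(\Phi_w(x_j))_j$, marked at the nodal points, is strictly reducible, then $w$ is admissible.
\end{lemma}

\begin{proof}
Number the nodal points $q_i$ in the order of their deletion. Let $l_i,h_i$ be the partition points of the other two entries involved in the corresponding move (R2) or (R3). Then (A1) holds.

The three entries are consecutive at the time of the move, and neither the middle one nor the one at $q_i$ survives it. So a point of a later triple can belong to $K_i$ only if it is an endpoint of $K_i$ other than $q_i$. For each $i$, move the endpoints of $K_i$ other than $q_i$ inwards by $\delta/i$. For small $\delta>0$, (A1) persists by continuity. Since later points move less than earlier ones, (A2) now holds.
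\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
In STEP.1--3 we show that every admissible $v_d$ belongs to $\RR_\infty$. In STEP.4 we show that every element of $\RR(v_0)$ is a limit of admissible functions. Since $\RR_\infty$ is a closed subset of $\overline{\RR(v_0)}$, this proves both assertions.

\step1 \emph{Modification of the target.} Let $q_j,l_j,h_j$ be as in Definition \ref{adm}. Let $\sigma(x)=\pm1$ change sign exactly at the $q_j$ and satisfy $\sigma v_d\geq0$. Fix a small $\tau>0$. Let $w=\sigma\tau/\sqrt\rho$ on the intervals $(q_j-\rho,q_j+\rho)$, and $w=v_d$ elsewhere. As $\rho\to0$, we have $\limsup\|w-v_d\|\leq\sqrt{2k}\,\tau$, and $\Phi_w\to\Phi_{v_d}$ uniformly by the Cauchy--Schwarz inequality. Set
$$z(x)=\Big(\int_{-1}^xw^2\,ds,\ \Phi_w(x)\Big).$$
Then $z(q_j\pm\rho)-z(q_j)\to(\pm\tau^2,0)$. By (A1), the vectors $z(h_j)-z(q_j)$ and $z(l_j)-z(q_j)$ tend to vectors with positive and negative second component, respectively. We may therefore fix $\rho$ so small that $\Phi_w(1)>0$ and
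\begin{equation}\label{hull}
z(q_j)\mbox{ is interior to the convex hull of }z(q_j\pm\rho),\ z(l_j),\ z(h_j).
\end{equation}
Let $S_j=\{l_j,h_j,q_j,q_j\pm\rho\}$, and let $K_j'$ be the smallest closed interval containing $S_j$. By (A2) we may also assume
\begin{equation}\label{sep}
S_j\cap K_i'=\emptyset\qquad\mbox{for }i<j .
\end{equation}
Consider the partition formed by $\pm1$ and all the sets $S_j$.

The conditions $\Phi_w(1)>0$ and \eqref{hull} are stable under small changes of $w$. Adding a small multiple of $\sigma$, we may assume $\sigma w\geq c>0$. After a further perturbation, small in $L^\infty$, we may also assume that
\begin{itemize}
\item $w$ is not proportional to $v_0$ on any cell;
\item $v_0w$ has nonzero integral on every union of consecutive cells on which $v_0\not\equiv0$.
\end{itemize}
Indeed, each of these finitely many requirements excludes at most a proper closed affine subspace of perturbations in $L^\infty$. Since $w$ can be taken arbitrarily close to $v_d$, it suffices to prove that $w\in\RR_\infty$. Set
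$$\varphi_i=\frac{|w|\mathbf 1_{I_i}}{\|w\mathbf 1_{I_i}\|},\qquad\xi_i=\langle v_0,\varphi_i\rangle,\qquad\eta_i=\langle w,\varphi_i\rangle .$$
Then $w=\sum\eta_i\varphi_i$, the pair $(\xi,\eta)$ is generic, $\xi\cdot\eta>0$, and $z_i=z(x_i)$.

\step2 \emph{The pair $(\xi,\eta)$ is good.} By \eqref{sep}, for $i<j$ the interval $K_i'$ is either contained in $K_j'$ or disjoint from it. We show by induction on $j$ that the restriction of $(\xi,\eta)$ to the cells of $K_j'$ is good.

Take as blocks the maximal intervals among the $K_i'\subset K_j'$ with $i<j$, and the remaining single cells of $K_j'$. Each block is good, by induction or by Lemma \ref{one}. A point $q_i\in K_j'$ with $i<j$ is interior to a block, and no $q_i$ with $i>j$ lies in $K_j'$. By \eqref{sep}, all points of $S_j$ are endpoints of blocks. So the vector $\hat\eta$ of the contracted pair has exactly one sign change, at $q_j$. The contracted pair is good by \eqref{hull} and Lemma \ref{one}, and Lemma \ref{glue} completes the induction.

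Finally, split $[-1,1]$ into the maximal intervals $K_j'$ and the remaining single cells. Now $\hat\eta$ has no sign change, so the same two lemmas show that $(\xi,\eta)$ is good.

\step3 \emph{Conclusion for admissible targets.} The initial state is fixed, so we produce the perturbation of $\xi$ by changing the functions $\varphi_i$. Let $\xi_i\neq0$. Since $v_0$ is not proportional to $\varphi_i$ on $I_i$, there is a bounded $\chi$ supported in $I_i$ with $\langle v_0-\xi_i\varphi_i,\chi\rangle\neq0$. This number is the derivative at $s=0$ of
$$s\longmapsto\Big\langle v_0,\frac{\varphi_i+s\chi}{\|\varphi_i+s\chi\|}\Big\rangle ,$$
and $\varphi_i+s\chi\geq0$ for small $|s|$. Hence, for every $\xi'\in X_\xi$ close to $\xi$, there are nonnegative functions $\tilde\varphi_i$ of norm one, vanishing outside $I_i$, with $\langle v_0,\tilde\varphi_i\rangle=\xi_i'$. Moreover, $\tilde\varphi_i\to\varphi_i$ as $\xi'\to\xi$.

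Take $\xi'$ and $J$ as in \eqref{good}, with $\xi'$ close to $\xi$, and set $\beta=\ln\big(|\eta|^2/(\xi'\cdot\eta)\big)$. Lemma \ref{real} gives
$$\sum_i\big(e^{tJ+\beta I}\xi'\big)_i\,\tilde\varphi_i\in\RR_\infty\qquad\mbox{for all }t>0 .$$
Letting $t\to\infty$ and using \eqref{lim}, we obtain $\sum\eta_i\tilde\varphi_i\in\RR_\infty$. Letting $\xi'\to\xi$, we obtain $w\in\RR_\infty$.

\step4 \emph{Necessity.} By Lemma \ref{disc}, any $v(T)\in\RR(v_0)$ is a limit of step functions $\sum(e^J\xi)_j\varphi_j$, and $\xi\neq0$ for fine partitions. Choose $\eta$ close to $e^J\xi$ as in Lemma \ref{red}, and let $w=\sum\eta_j\varphi_j$. Since $e^J$ is positive definite, we may assume $\Phi_w(1)=\xi\cdot\eta>0$. The word $(\Phi_w(x_j))_j$, marked at the nodal points of $w$, is $W(\xi,\eta)$. By Lemmas \ref{strict} and \ref{toadm}, $w$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
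On each interval $(x_{j-1},x_j)$ both states have a constant strict sign a.e., so the integral of $v_0v_d$ over it is not zero.

\step1 Suppose that the word is reducible and $\langle v_0,v_d\rangle\geq0$. Keep $y_0=0$ and increase $y_n$ slightly. Then put back the interior entries in the reverse order of their deletion. Perturb each one slightly, so that it differs from those already present and, if it is marked, lies strictly between its two neighbours. This gives strictly reducible words, with positive last entry, arbitrarily close to the given one. Each is the word of a function obtained by multiplying $v_d$ by a constant close to $1$ on each $(x_{j-1},x_j)$. These functions are admissible by Lemma \ref{toadm}, so $v_d\in\overline{\RR(v_0)}$ by Theorem \ref{T1}.

\step2 Conversely, let $v_d\in\overline{\RR(v_0)}$. Then $\langle v_0,v_d\rangle\geq0$. Apply Lemmas \ref{disc} and \ref{red} to partitions containing $x_0,\dots,x_n$. We obtain step functions $w=\sum\eta_i\varphi_i$ arbitrarily close to $v_d$, with $(\xi,\eta)$ generic and $W(\xi,\eta)$ reducible. No $\xi_i$ vanishes, so this word is simple.

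By Lemma \ref{merge} we may merge all the cells inside each $(x_{j-1},x_j)$. The resulting word is reducible and has entries $\Phi_w(x_j)$. On $(x_{j-1},x_j)$, the sign of the merged component of $\eta$ is the sign of $v_0$ times that of $\int_{x_{j-1}}^{x_j}v_0w\,dx$. For $w$ close to $v_d$ this is the sign of $v_d$, so the marks are at the nodal points of $v_d$. It remains to let $w\to v_d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
\step1 Suppose that, on some interval $(b,c)$, the function $v_0$ is not a.e.\ zero and is $\geq0$ or $\leq0$. Choose $v_d$ supported in $[b,c]$ with $\max\Phi_{v_d}=2$ and $\Phi_{v_d}(1)=1$. Let $w$ be close to $v_d$ and have a nodal set. The maximum of $\Phi_w$ over $[-1,1]$ is attained only in $(b,c)$. The nodal points of $w$ divide $(b,c)$ into intervals on which $\Phi_w$ is monotone. So the maximum is attained at a nodal point, and (A1) fails. Thus $v_d\notin\overline{\RR(v_0)}$, although $\langle v_0,v_d\rangle=1$.

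\step2 Suppose that there is no such interval. It suffices to approximate by admissible functions a nowhere vanishing step function $w$ with $\Phi_w(1)>0$. Each nodal point of $w$ lies in a level set $L$ of $x\mapsto\int_{-1}^x|v_0|$. This set is a point or a compact interval different from $[-1,1]$, and $\Phi_w$ is constant on it. To each of these finitely many $L$ attach a short adjacent open interval $I$, so that the sets $L\cup\overline I$ are pairwise disjoint. Then $v_0\not\equiv0$ on $I$.

If $L$ contains $r$ nodal points, cut $I$ into $2r$ intervals on each of which $v_0\not\equiv0$. On each of them $v_0$ takes both signs. So we can replace $w$ on $I$ by a small bounded function of the same weak sign, in such a way that $\Phi_w-\Phi_w|_L$ is alternately positive and negative at the far endpoints $e_1,\dots,e_{2r}$ of these intervals, numbered away from $L$.

Number the nodal points in $L$ by increasing distance from $I$, and give the $i$-th one the points $h=e_{2i-1}$ and $l=e_{2i}$. Then (A1) and (A2) hold. If the intervals $I$ are short, the change of $w$ is small and $\Phi_w(1)$ remains positive.
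\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By continuity we may take $v_d=v(T)$. Rescaling $v_0$ and adding a constant to $\alpha$, we may assume $\|v_0\|=\|v(T)\|=1$.

\step1 Let $\mu$ be the spectral measure of $v_0$ for $A_0+\alpha$, so that $\int d\mu=\int e^{2T\lambda}d\mu=1$. By H\"older's inequality, $\|v(t)\|\leq1$ on $[0,T]$. Let $0<s\leq T/2$. For $t\in[s,T-s]$ we have $\lambda^2e^{2t\lambda}\leq(es)^{-2}(1+e^{2T\lambda})$, and so $\|v_t(t)\|\leq1/s$.

Write $u=v(s)$ and $w=v(T-s)$, and set $\Psi(s,x)=\int_{-1}^xuw\,dx'$. Then $\Psi(0,\cdot)=\Phi_{v_d}$, while $\Psi(T/2,\cdot)$ is nondecreasing. When we differentiate in $s$ the control cancels, and \eqref{bt} gives
$$\Gamma:=\partial_s\Psi=a(u_xw-uw_x),\qquad\Gamma(\pm1)=0 .$$
Since $\Gamma_x=v_t(s)w-uv_t(T-s)$, we have $\int_{-1}^1|\Gamma_x|\,dx\leq2/s$.

\step2 Apply Lemma \ref{disc} at time $s$, with partitions containing the nodal set of $v_0$. Since $e^J$ does not increase the number of sign changes, the continuous function $u$ changes sign at most $N$ times.

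Let $I$ be a closed interval of length $d$ on which $\Gamma$ does not vanish. On $I$ write $(u,w)=R(\cos\theta,\sin\theta)$, so that $|\Gamma|=aR^2|\theta_x|$. The angle $\theta$ is strictly monotone and the zeros of $u$ in $I$ are simple. Hence $\int_I|\theta_x|\,dx\leq(N+1)\pi$. With $\kappa=(N+1)\pi\|a\|_\infty$, we obtain
$$d^2\min_I|\Gamma|\leq\Big(\int_I|\Gamma|^{1/2}dx\Big)^2\leq\kappa\int_I(u^2+w^2)\,dx .$$
The resulting bound on $\min_I|\Gamma|$ also holds, trivially, if $\Gamma$ vanishes somewhere in $I$.

Divide $[-1,1]$ into intervals of equal length $d=2/n$. On each of them, $\int_I|\Gamma|\leq d\min_I|\Gamma|+d\int_I|\Gamma_x|$. Summing, we get
$$\int_{-1}^1|\Gamma|\,dx\leq\frac{2\kappa}d+\frac{2d}s .$$
If $\sqrt{\kappa s}\leq2$, choose $n$ so that $\frac12\sqrt{\kappa s}\leq d\leq\sqrt{\kappa s}$. The right-hand side is then at most $5\sqrt{\kappa/s}$. If $\sqrt{\kappa s}>2$, then $|\Gamma|\leq2/s$ gives $\int|\Gamma|\,dx\leq4/s\leq2\sqrt{\kappa/s}$. Therefore
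$$\|\Phi_{v_d}-\Psi(T/2,\cdot)\|_{L^1(-1,1)}\leq\int_0^{T/2}5\sqrt{\kappa/s}\;ds=\sqrt{50\,\kappa T},$$
which proves \eqref{speed}, since $\sqrt{50\pi}<13$.

Finally, if $v_0v_d<0$ on a set of positive measure, the continuous function $\Phi_{v_d}$ is not nondecreasing. The left-hand side of \eqref{speed} is then positive, and it does not depend on $T$.
\end{proof}

\end{document}
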